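\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cD}{c_{\mathcal D}}
\newcommand{\mcl}{\mathcal L}

\title{An Elementary Stability Proof for Lines of Coexistence Equilibria
in a Bi-Virus SIS Model with Social Distancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competing virus strains spread in populations whose behavior responds to
the level of infection. Catalano, Paarporn and Gracy modeled this feedback
by coupling a bi-virus SIS system to replicator equations for social
distancing, in which infected individuals prefer to distance. When the two
reproduction numbers are equal and large enough, the model has a line of
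coexistence equilibria on which no susceptible individual distances, and
another on which all do. Their main theorems give strict inequalities
under which each line is locally exponentially stable or unstable, and
are proved by spectral analysis and center manifold theory. We prove both
theorems by one short argument that uses no Jacobian and no general
stability theorem: a weighted distance to the line is a Lyapunov function.
Under the same stability conditions, we also show that every solution
starting in the interior of the state space converges to a point of the
line.
\end{abstract}

\section{Introduction}

When two viruses compete for the same hosts, a basic question is whether
both can persist. For special parameter values, SIS models admit a whole
line of coexistence equilibria \cite{YAL}. The Jacobian is singular along
such a line, so the usual linearization test cannot establish stability,
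and a common remedy is center manifold theory; see, e.g., \cite{GYAU}.

Catalano, Paarporn and Gracy \cite{CPG} introduced a bi-virus model with
game-theoretic social distancing. Their main results,
\cite[Theorems 1 and 2]{CPG}, give conditions for the (in)stability of two
lines of equilibria, $\mcl_0$ and $\mcl_1$. The proof computes a
$5\times5$ Jacobian, finds its spectrum by a block decomposition, and
identifies its kernel with the direction of the line. It then invokes a
center manifold theorem for stability and a linearization theorem for
instability. The extended paper \cite{CPG2} adds almost global results for
isolated equilibria. For the lines, it announces local results and again
names center manifold theory as its tool. Center manifolds could be
replaced by the classical Lyapunov--Malkin theorem, or by the generalized
principle of linearized stability of Pr\"uss, Simonett and Zacher
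\cite[Theorem 2.1]{PSZ}. That route still requires the spectral analysis,
and it still leaves the nonlinear estimates to a general theorem.

In this paper, we work directly with the nonlinear equations. Each
replicator equation contains its own deviation from equilibrium as a
factor. When behavior is at equilibrium, the same is true of the equation
for the \emph{total} infected mass. The absolute values of these four
deviations add up to the distance to the line, so everything follows from
the signs of four coefficients.

Our main contribution is the resulting proof of
\cite[Theorems 1 and 2]{CPG} under their original hypotheses. It treats
both lines at once, and it needs only calculus and the existence and
uniqueness of solutions. The general devices in it are not new. Weighted
sums of Lyapunov functions are standard for interconnected systems, and
our instability argument is the simplest case of Chetaev's; see
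\cite{Khalil} for both. Deducing convergence and stability from the length
of a trajectory is the subject of Bhat and Bernstein \cite{BB}, and the
proof in \cite{PSZ} also ends by integrating a decaying velocity.

\subsection*{Paper Outline}
Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis}
derives the equations for the deviations, and Section~\ref{sec:stability}
proves the main theorem. Section~\ref{sec:global}, on which that proof
does not depend, treats convergence from distant initial states.
Section~\ref{sec:conclusion} concludes.

\subsection*{Notations}
We write $\|\cdot\|$ for the $\ell^1$ norm and measure all distances in
it. The index $i$ ranges over $\{1,2\}$, and $k$ over $\{S,1,2\}$. The
right derivative in time is $D^+$.

\section{Model}\label{sec:model}

Let $y_i$ be the mass infected with virus $i$, and let $s=1-y_1-y_2$ be
the susceptible mass. Let $z_S$ and $z_i$ be the fractions that distance
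among the susceptible and among those infected with virus $i$. With
$a(\zeta):=1-(1-q)\zeta$ and $r^\top y:=r_1y_1+r_2y_2$, the model of
\cite{CPG} is
\begin{equation}\label{eq:main}
\begin{aligned}
\dot y_i&=y_i\bigl(\beta_i\,s\,a(z_S)\,a(z_i)-\delta_i\bigr),\\
\dot z_S&=z_S(1-z_S)(2r^\top y-\cD),\\
\dot z_i&=z_i(1-z_i)(c_i-\cD).
\end{aligned}
\end{equation}
Here $\beta_i$ and $\delta_i$ are infection and healing rates, $q$ scales
the contacts of those who distance, $r_i$ is a perceived risk, $\cD$ is
the cost of distancing, and $c_i$ is the cost of not distancing while
infected.

\begin{assumption}\label{as:par}
$\beta_i,\delta_i,r_i>0$, $\;0<q<1$, and $c_i>\cD>0$.
\end{assumption}

We abbreviate \eqref{eq:main} as $\dot p=f(p)$, where
$p=(y,z)=(y_1,y_2,z_S,z_1,z_2)$. As in \cite{CPG}, solutions start in the
state space
\[
\Gamma:=\{y: y_1,y_2\ge0,\ y_1+y_2\le1\}\times[0,1]^3 .
\]
By uniqueness, they cannot cross the invariant hyperplanes $y_i=0$,
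$z_k=0$ and $z_k=1$. On the remaining face $y_1+y_2=1$ we have
$\dot y_1+\dot y_2=-\delta_1y_1-\delta_2y_2<0$. Hence solutions stay in
the compact set $\Gamma$ and exist for all $t\ge0$.

\section{Analysis: Deviations from a line of equilibria}
\label{sec:analysis}

Fix $j\in\{0,1\}$, the value of $z_S$ on the line under study.

\begin{assumption}\label{as:R}
$\beta_1/\delta_1=\beta_2/\delta_2=:R_0$ and $\kappa:=q^{j+1}R_0>1$.
\end{assumption}

Set $m:=1-1/\kappa$ and $z^*:=(j,1,1)$. The line in question is the
segment
\[
\mcl_j:=\{(y,z^*)\in\Gamma:\ y_1+y_2=m\}.
\]
We describe the deviation from it by
\[
u:=y_1+y_2-m,\qquad w_k:=|z_k-z_k^*|,\qquad w:=w_S+w_1+w_2 .
\]
Bringing $y$ to total mass $m$ means adding or removing mass $|u|$, so the
distance from $p\in\Gamma$ to $\mcl_j$ is $d:=|u|+w$. The four deviations
have the associated rates
\[
g:=\kappa(\delta_1y_1+\delta_2y_2),\qquad
g_S:=(1-j-z_S)(\cD-2r^\top y),\qquad
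g_i:=z_i(c_i-\cD).
\]

\begin{lemma}\label{lem:dev}
Let Assumptions~\ref{as:par} and~\ref{as:R} hold, and let $M$ be a
Lipschitz constant of the polynomial map $f$ on $\Gamma$. Then $\mcl_j$
consists of equilibria, and every solution in $\Gamma$ satisfies
\begin{equation}\label{eq:dev}
\dot w_k=-g_kw_k,\qquad |\dot u+gu|\le Mw,\qquad \|\dot p\|\le Md .
\end{equation}
\end{lemma}

\begin{proof}
The first relation restates the replicator equations, because
$z_k(1-z_k)=(z_k-z_k^*)(1-z_k^*-z_k)$ for $z_k^*\in\{0,1\}$. Next, since
$s=1/\kappa-u$, the $y_i$-component of $f$ at $z=z^*$ is
\[
f_i(y,z^*)=\delta_iy_i(\kappa s-1)=-\kappa\delta_iy_i\,u .
\]
Summing over $i$ gives $|\dot u+gu|\le\|f(y,z)-f(y,z^*)\|\le Mw$. The same
formula shows that $f$ vanishes on $\mcl_j$, and so $\|f(p)\|\le Md$.
\end{proof}

\section{Stability of the lines $\mcl_0$ and $\mcl_1$}
\label{sec:stability}

Following \cite{CPG}, a line is \emph{stable} if all of its points are
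Lyapunov stable, and \emph{unstable} otherwise. No point of the line can
attract the neighboring equilibria, so exponential stability must allow
the limit to depend on the initial state. We call $\mcl_j$ \emph{locally
exponentially stable} if it is stable and there are
$\varepsilon,C,\lambda>0$ such that every solution with
$d(0)<\varepsilon$ has a limit $p_\infty\in\mcl_j$ and
\begin{equation}\label{eq:exp}
\|p(t)-p_\infty\|\le Ce^{-\lambda t}d(0)\qquad\text{for all }t\ge0 .
\end{equation}

\begin{theorem}[{\cite[Theorems 1 and 2]{CPG}}]\label{thm:main}
Let Assumptions~\ref{as:par} and~\ref{as:R} hold, and put
$\sigma_i:=(-1)^j(\cD-2r_im)$.
\begin{enumerate}
\item[i)] If $\sigma_1>0$ and $\sigma_2>0$, then $\mcl_j$ is locally
exponentially stable.
\item[ii)] If $\sigma_1<0$ or $\sigma_2<0$, then $\mcl_j$ is unstable.
\end{enumerate}
\end{theorem}

These are exactly the conditions of \cite{CPG}, since $\sigma_i>0$ reads
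\[
1-\frac1{qR_0}<\frac{\cD}{2r_i}\quad\text{for }j=0,\qquad\qquad
1-\frac1{q^2R_0}>\frac{\cD}{2r_i}\quad\text{for }j=1,
\]
and $\sigma_i<0$ is the opposite strict inequality.

\begin{proof}
On $\mcl_j$ the rates $g,g_1,g_2$ are positive, and
$g_S=(\sigma_1y_1+\sigma_2y_2)/m$.

\smallskip
i) All four rates are positive on the compact set $\mcl_j$, so there are
$\lambda,\eta>0$ such that all four are at least $2\lambda$ wherever
$d\le\eta$. Define
\[
V:=|u|+Kw,\qquad K:=1+M/\lambda,
\]
so that $d\le V\le Kd$. By \eqref{eq:dev}, $D^+|u|\le-g|u|+Mw$. This
includes the case $u=0$, where $D^+|u|=|\dot u|$. Hence, as long as
$V\le\eta$,
\[
D^+V\le-2\lambda|u|+Mw-2\lambda Kw\le-\lambda V .
\]
If $d(0)<\varepsilon:=\eta/K$, then $V$ starts below $\eta$ and cannot
increase, so this inequality holds for all time. Thus
$d(t)\le V(t)\le Ke^{-\lambda t}d(0)$. Since $\|\dot p\|\le Md$, we get
\begin{equation}\label{eq:length}
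\int_t^\infty\|\dot p(\tau)\|\,\mathrm d\tau\le Ce^{-\lambda t}d(0),
\qquad C:=MK/\lambda .
\end{equation}
Therefore $p(t)$ has a limit $p_\infty$ satisfying \eqref{eq:exp}, and
$p_\infty\in\mcl_j$ because $d(t)\to0$. Moreover, for any $p^*\in\mcl_j$,
\eqref{eq:length} at $t=0$ gives
\[
\sup_{t\ge0}\|p(t)-p^*\|\le\|p(0)-p^*\|+Cd(0)\le(1+C)\|p(0)-p^*\| ,
\]
so $p^*$ is Lyapunov stable.

\smallskip
ii) Let $\sigma_i<0$. Choose $p^*=(y^*,z^*)\in\mcl_j$ with
$y_1^*,y_2^*>0$ and $y_i^*$ so close to $m$ that $g_S(p^*)<0$. Then
$g_S\le-\mu<0$ on some ball $B$ around $p^*$. While a solution stays in
$B$, \eqref{eq:dev} gives $w_S(t)\ge e^{\mu t}w_S(0)$. Since $w_S\le1$,
every solution starting in $B$ with $w_S(0)>0$ must leave $B$. There are
such initial states in $\Gamma$ arbitrarily close to $p^*$, so $p^*$ is
unstable.
\end{proof}

On the line, $-g$, $-g_S$, $-g_1$, $-g_2$ and $0$ are the eigenvalues
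computed in \cite{CPG}. The proof needs no passage from the linearized
system to the nonlinear one because \eqref{eq:dev} also holds off the
line. The next two remarks show that the theorem holds under other
readings of (in)stability as well.

\begin{remark}[Instability as a set]
In case ii), solutions also leave a fixed neighborhood of the whole line.
Start at $(y^*,z_S,1,1)$ with $z_S\ne j$ close to $j$. Then
$z_1\equiv z_2\equiv1$, so $\dot y_i=\delta_iy_i\varphi(t)$ with the same
function $\varphi$ for both viruses. Thus
$y_i(t)=y_i^*\exp(\delta_i\int_0^t\varphi)$, and the differences
$y_i-y_i^*$ have a common sign. It follows that $d=\|p-p^*\|$ along this
solution, so $d$ reaches the radius of $B$.
\end{remark}

\begin{remark}[Perturbations outside $\Gamma$]
Such perturbations have no epidemiological meaning, but the proof of i)
covers them. In $\mathbb R^5$, $d=|u|+w$ is the distance to the straight
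line through $\mcl_j$, on which $f$ still vanishes. Choose $\eta$ so that
the rates are at least $2\lambda$ on the $\eta$-neighborhood $N$ of
$\mcl_j$ in $\mathbb R^5$, and let $M$ be a Lipschitz constant on the
$2\eta$-neighborhood. The estimates above hold while a solution remains in
$N$, and show that it travels at most $Cd(0)$. A solution starting closer
than $\eta/(1+C)$ to $\mcl_j$ therefore never leaves $N$. Stability and
\eqref{eq:exp} follow, with $p_\infty$ on the straight line through
$\mcl_j$.
\end{remark}

\section{Region of attraction}\label{sec:global}

Following the total infected mass also removes the need to start near the
line.

\begin{proposition}
Let Assumptions~\ref{as:par} and~\ref{as:R} hold, and let
$\sigma_1,\sigma_2>0$. Every solution in $\Gamma$ with $y(0)\neq0$ and
$w_k(0)<1$ for all $k$ converges to a point of $\mcl_j$. In particular,
this holds for all initial states in the interior of $\Gamma$.
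\end{proposition}

\begin{proof}
Put $Y:=y_1+y_2$ and $b_i:=R_0\,a(z_S)a(z_i)$, so that
$\dot y_i=\delta_iy_i\bigl(b_i(1-Y)-1\bigr)$. By uniqueness, $Y>0$ and
$w_k<1$ for all time. We claim that, as $t\to\infty$,
\begin{enumerate}
\item[a)] if $\limsup b_i\le\kappa$ for both $i$, then $\limsup Y\le m$;
\item[b)] if $\liminf b_i\ge\kappa$ for both $i$, then $\liminf Y\ge m$.
\end{enumerate}
Indeed, fix $\theta>0$ and let $\delta:=\min_i\delta_i$. We have
$b_i(1-Y)-1=-\kappa(Y-m)+(b_i-\kappa)s$, with $\kappa>1$ and $0\le s\le1$.
For large $t$, this gives $\dot Y\le-\theta\delta Y$ whenever
$Y\ge m+\theta$ in case a), and $\dot Y\ge\theta\delta Y$ whenever
$Y\le m-\theta$ in case b). The claim follows.

The logistic equations give $z_i\to1$. As $q\le a(z_S)\le1$, statement a)
applies if $j=0$, and b) applies if $j=1$. Since $r^\top y$ lies between
$r_1Y$ and $r_2Y$, in both cases $h:=(-1)^j(\cD-2r^\top y)$ satisfies
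$\liminf h\ge\min_i\sigma_i>0$. From $\dot w_S=-w_S(1-w_S)h$ we obtain
$w_S\to0$. Then $b_i\to\kappa$, so a) and b) together give $Y\to m$. Thus
$d\to0$, and Theorem~\ref{thm:main}\,i) applies from some time on.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The (in)stability theorems of \cite{CPG} for $\mcl_0$ and $\mcl_1$ follow
from the three relations \eqref{eq:dev}. Under the stability conditions, a
weighted distance to the line decays exponentially and bounds the speed of
the solution. Under the instability conditions, a single coordinate grows
exponentially near part of the line. As in \cite{CPG}, we have not
addressed the borderline case $\min_i\sigma_i=0$, or the stability of the
third line of equilibria, on which $0<z_S<1$. The latter is studied in
\cite{CPG2}.

\begin{thebibliography}{9}

\bibitem{YAL}
M.~Ye, B.~D.~O. Anderson, and J.~Liu, ``Convergence and equilibria analysis
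of a networked bivirus epidemic model,'' arXiv:2111.07507, 2021.

\bibitem{GYAU}
S.~Gracy, M.~Ye, B.~D.~O. Anderson, and C.~A. Uribe, ``On the endemic
behavior of a competitive tri-virus SIS networked model,''
arXiv:2209.11826, 2022.

\bibitem{CPG}
B.~Catalano, K.~Paarporn, and S.~Gracy, ``Game-theoretic social distancing
in competitive bi-virus SIS epidemics,'' arXiv:2510.02269, 2025.

\bibitem{CPG2}
B.~Catalano, K.~Paarporn, and S.~Gracy, ``Analysis of a competitive bivirus
SIS epidemic model with game theoretic social distancing,''
arXiv:2605.04340, 2026.

\bibitem{PSZ}
J.~Pr\"uss, G.~Simonett, and R.~Zacher, ``On convergence of solutions to
equilibria for quasilinear parabolic problems,'' \emph{J. Differential
Equations}, vol.~246, pp.~3902--3931, 2009; arXiv:0807.1539.

\bibitem{Khalil}
H.~K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.

\bibitem{BB}
S.~P. Bhat and D.~S. Bernstein, ``Arc-length-based Lyapunov tests for
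convergence and stability with applications to systems having a continuum
of equilibria,'' \emph{Math. Control Signals Syst.}, vol.~22,
pp.~155--184, 2010.

\end{thebibliography}
\end{document}
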